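\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\almost}{\mathsf{Almost}}
\newcommand{\positive}{\mathsf{Positive}}
\newcommand{\av}{\mathsf{Av}}
\newcommand{\re}{\mathsf{Re}}
\newcommand{\paths}{\mathsf{Paths}}
\newcommand{\lad}{\mathsf{lad}}
\newcommand{\inc}{\mathsf{in}}
\newcommand{\ov}{\overline}
\newcommand{\rf}{\preccurlyeq}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Qualitative $\omega$-Regular Refinement of Finite\\ Turn-Based Stochastic Games Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study refinement of finite turn-based stochastic games, and of Markov decision processes (MDPs) in particular, with respect to qualitative linear-time properties. The question is whether every $\omega$-regular objective that can be enforced almost surely (or with positive probability) in one system can be enforced in the same sense in another. The quantitative counterpart, refinement of trace distributions, is known to be undecidable already for MDPs. We prove that qualitative refinement is decidable. More generally, one can decide whether some $\omega$-regular objective satisfies a given Boolean combination of almost-sure and positive winning statements about finitely many games. The proof characterizes when a parity automaton with any number of priorities can tell two MDPs apart, and turns this into a boundedness problem for regular cost functions. For MDPs we show that qualitative refinement is EXPTIME-complete, and that refinement in all synchronous parallel contexts is decidable in exponential time.
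\end{abstract}

\section{Introduction}

\noindent{\bf Stochastic games.}
A turn-based stochastic game describes a controller that faces both an adversary and chance. Without the adversary it is a Markov decision process (MDP), and without chance it is a two-player game. \emph{Qualitative} analysis asks whether the controller can enforce an objective with probability~1, or with positive probability. For finite systems and $\omega$-regular objectives the answer does not depend on the exact transition probabilities.

\head{Refinement and compositional analysis.}
Abstraction and assume-guarantee reasoning replace one system by another, and need a refinement relation to justify the replacement. Chatterjee, Chmel\'ik and Daca~\cite{CCD14} developed such a method for qualitative properties of MDPs whose controlled and probabilistic states are distinct. Their relation, combined simulation, is computable in quadratic time. Like other simulations it is sensitive to the moment at which a choice is made. It therefore rejects replacements that preserve every linear-time property.

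\head{The exact relation and its difficulty.}
The exact requirement is that every $\omega$-regular objective enforceable in the first system be enforceable in the second. We call this \emph{qualitative refinement}. Its non-probabilistic counterpart is alternating trace containment, which is EXPTIME-complete~\cite{AHKV98}. Its quantitative counterpart is inclusion of trace distributions, which is undecidable for MDPs~\cite{FKS}. To our knowledge, decidability of the qualitative relation was not known even for MDPs.

Without probability, safety objectives suffice to distinguish systems. With probability they do not, because chance is fair. A distinguishing objective may need a parity automaton with many priorities, and no bound on their number is given in advance. The search for such an objective is therefore not directly an emptiness problem for tree automata.

\head{Our contributions.}
All results concern finite turn-based games of perfect information and the class of all $\omega$-regular objectives. They hold for almost-sure and for positive winning.
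\begin{enumerate}
\item Qualitative refinement of stochastic games is decidable. In fact, satisfiability is decidable for every Boolean combination of qualitative winning statements about one unknown objective (Theorem~\ref{thm:main}).

\item The main step is a characterization of when an $\omega$-regular language holds almost surely in one MDP and fails almost surely in another, under all strategies (Theorem~\ref{thm:char}). The only obstruction is an infinite descending chain of recurrent behaviors that belong alternately to the two MDPs. Such a chain can exist although the MDPs share no recurrent behavior. We show that it is detected by finite certificates of unbounded size, which cost monadic logic can describe.

\item For MDPs, qualitative refinement is EXPTIME-complete, and linearly many priorities suffice for a distinguishing objective (Theorem~\ref{thm:mdp} and Lemma~\ref{lem:index}).

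\item Refinement of MDPs in all synchronous parallel contexts is decidable in exponential time (Theorem~\ref{thm:context}). This is the weakest premise on components that makes the asymmetric assume-guarantee rule sound for qualitative refinement. We also compute the equivalence induced by qualitative branching-time logic with negation and $\omega$-regular path formulas (Theorem~\ref{thm:logic}).
\end{enumerate}

\head{Related works.}
Trace refinement of MDPs was posed in~\cite{DHR08} and shown undecidable in~\cite{FKS}; a version for games is defined in~\cite{DS24}. Chatterjee, de Alfaro, Faella and Legay~\cite{CDFL09} studied the equivalences induced by qualitative branching-time logics. They showed that local partition refinement fails once a state may combine choice and chance. Clemente and Skrzypczak~\cite{CS21} decide separability of regular tree languages by deterministic automata, with and without a bound on priorities. Their problem has no probabilities.

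Several ideas in our proofs have earlier sources. Alternating chains of loops determine the number of priorities a language needs~\cite{Wag79}. Infinite alternating chains characterize inseparability by piecewise testable languages~\cite{CMM13}. Cost functions have been applied to parity indices~\cite{CL08} and to almost-sure control of populations~\cite{CFO20}, and we rely on their theory over finite trees, due to Colcombet and L\"oding~\cite{CL10}. Replacing integer variables by path conditions on a constraint graph is in the spirit of~\cite{CKL13}. Replacing bounded counters by a Streett condition is standard; see~\cite{CF16}.

\head{Organization of the paper.}
Section~\ref{sec:defn} gives the definitions. Section~\ref{sec:plans} reduces refinement to a separation problem, Section~\ref{sec:sep} characterizes separability, and Section~\ref{sec:decide} proves decidability. Section~\ref{sec:mdp} treats MDPs, and Section~\ref{sec:apps} treats composition and branching time.

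\section{Stochastic Games and Qualitative Refinement}
\label{sec:defn}

\noindent{\bf Notations.}
We fix a finite alphabet $\Sigma$ and write $\ov L=\Sigma^\omega\setminus L$. An \emph{automaton} on words is finite, deterministic and complete, and $q\cdot w$ is the state reached from $q$ on $w$. A \emph{parity automaton} assigns a priority to each state, and accepts a word if the largest priority seen infinitely often is even. Parity automata recognize exactly the $\omega$-regular languages.

\head{Stochastic games.}
A \emph{game} $G$ has a finite set $S$ of states and an initial state. In state $s$, Player~1 chooses an \emph{action} $a$ from a finite non-empty set $\av(s)$. Player~2, knowing $a$, chooses a \emph{reply} $b$ from a finite non-empty set $\re(s,a)$. Then an \emph{outcome} $(e,t)\in\Sigma\times S$ is drawn from a distribution $\delta(s,a,b)$, the letter $e$ is emitted, and the play continues in $t$. The emitted word is the \emph{trace}. Strategies may randomize and see the whole history.

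An \emph{MDP} is a game in which only one player has choices; unless stated otherwise this is Player~1. The state-labeled games and MDPs of~\cite{CCD14} are the special cases in which each step emits the label of the current state.

\head{Qualitative winning.}
Let $L\subseteq\Sigma^\omega$ be $\omega$-regular. We write $G\models\almost(L)$ if Player~1 has a strategy under which the trace is in $L$ with probability~1 against every strategy of Player~2. We define $G\models\positive(L)$ likewise, with positive probability. The letter $Q$ stands for either quantifier.

The product $G\times A$ with a parity automaton $A$ runs $A$ on the trace and inherits its priorities. An \emph{end component} of an MDP is a non-empty set of states, each with a non-empty set of actions, that is closed and strongly connected under these actions. We use three known facts.
\begin{description}
\item[(F1)] In $G\times A$ both players have pure memoryless optimal strategies~\cite{CJH04}. Hence $\almost$ means value~1 and $\positive$ means positive value.

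\item[(F2)] In a finite MDP, under every strategy, the states and actions used infinitely often almost surely form an end component. Playing the actions of an end component uniformly visits all its states infinitely often almost surely~\cite{CY95,dA97}. Hence a parity objective holds almost surely under all strategies iff every reachable end component has an even largest priority.

\item[(F3)] Almost-sure winning in a stochastic parity game with priorities at most $d$ reduces to winning a two-player parity game with $O(d)$ priorities~\cite{CJH03}. The reduction replaces each probabilistic position by an acyclic gadget with $O(d)$ positions. The gadget depends only on $d$ and the priority of the position, and each of its exit positions has edges to all original successors. Exchanging the players gives the same for positive winning, by (F1).
\end{description}

\head{Refinement and queries.}
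We write $G\rf_Q G'$ if $G\models Q(L)$ implies $G'\models Q(L)$ for every $\omega$-regular $L$. A \emph{query} is a Boolean combination of atoms $G_i\models Q_i(L)$, where the games $G_i$ are given and $L$ is a single unknown. It is \emph{satisfiable} if some $\omega$-regular $L$ makes it true. Thus $G\rf_Q G'$ fails iff the query $G\models Q(L)\wedge\neg(G'\models Q(L))$ is satisfiable.

\begin{example}
Let $G$ emit $\alpha$ or $\beta$ at random in every step. Let $G'$ have one state and two actions: the first emits $\alpha$, and the second emits $\alpha$, $\beta$ or $\gamma$ at random. Every trace of $G$ is a trace of $G'$, and $G'$ can surely stay within the traces of $G$. Yet ``infinitely many $\beta$ and no $\gamma$'' has probability~1 in $G$ and probability~0 under every strategy in $G'$. So trace containment and alternating trace containment together imply neither form of qualitative refinement.\qed
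\end{example}

\head{Dual games.}
In the \emph{dual} $\ov G$, an action at $s$ is a function $f$ that maps each $a\in\av(s)$ to a reply in $\re(s,a)$. A reply is an element $a\in\av(s)$, and the distribution is $\delta(s,a,f(a))$. A pure memoryless strategy of Player~1 in $\ov G\times A$ is the same as one of Player~2 in $G\times A$, and it induces the same MDP. By (F1),
\begin{equation}\label{eq:dual}
\begin{aligned}
G\not\models\almost(L)&\iff\ov G\models\positive(\ov L),\\
G\not\models\positive(L)&\iff\ov G\models\almost(\ov L).
\end{aligned}
\end{equation}

\section{From Games to Separation of MDPs}
\label{sec:plans}

We record the winning strategies for all atoms of a query on one tree of traces. The objective itself is not recorded.

\head{Plans.}
Let $S_0,S_1$ be disjoint finite sets. Their elements are \emph{threads}, and those of $S_j$ have \emph{side} $j$. A \emph{move} of side $j$ is a non-empty subset of $\Sigma\times S_j$. Let $\Gamma$ be a finite set of labels. Each label assigns to each thread a set of moves of its side, called its \emph{menu}, and may carry further information. A thread is \emph{live} if its menu is non-empty.

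A \emph{plan} is a tree $P:\Sigma^*\to\Gamma$ in which a thread $t$ is live at $ve$ iff $(e,t)$ belongs to some move in a menu at $v$. A \emph{thread path} proceeds by steps from $(v,s)$ to $(ve,t)$, each using a move $m$ in the menu of $s$ at $v$ with $(e,t)\in m$. In a plan, every live thread is reached by a thread path from the root.

\head{Separable plans.}
A plan is \emph{regular} if it is computed by an automaton $H$ with $\Gamma$-labeled states, all of them reachable. It then defines two finite MDPs $M_0$ and $M_1$. The states of $M_j$ are the pairs $(h,s)$ with $s\in S_j$ live at $h$. The actions are the moves in the menu. A move $m$ draws $(e,t)\in m$ uniformly, emits $e$, and leads to $(h\cdot e,t)$.

A language is \emph{$j$-null at $h$} if it has probability~0 in $M_j$ from every state $(h,s)$ and under every strategy. The plan is \emph{separable} if there is an $\omega$-regular $L$ such that, at the initial state of $H$, the language $\ov L$ is $0$-null and $L$ is $1$-null.

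\begin{lemma}\label{lem:plans}
From a query one can compute finitely many regular tree languages of plans such that the query is satisfiable iff one of them contains a separable regular plan.
\end{lemma}
\begin{proof}
By disjunctive normal form and~\eqref{eq:dual}, it suffices to treat a conjunction of atoms of the forms $G\models Q(L)$ and $G\models Q(\ov L)$. Give each atom its own copy of its game. Let $S_0$ consist of the states for atoms of the first form, and $S_1$ of those for the second.

A label specifies the live threads. For each live $s$ it gives an action $a$, and for each reply $b$ a move $m_b$. The move is the support of $\delta(s,a,b)$. For a $\positive$ atom it may instead be a single outcome of this support, marked as a \emph{pick}. The menu of $s$ consists of the moves $m_b$. Let $\mathcal T$ be the set of plans whose live threads at the root are the initial states, and in which no play that follows the plan contains infinitely many picks. These conditions are definable in monadic second-order logic (MSO), so $\mathcal T$ is regular.

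\smallskip\noindent{\em From a plan to an objective.}
Let $L$ separate a regular plan in $\mathcal T$, and consider one atom. Player~1 plays the actions of the plan as long as chance agrees with the picks, and arbitrarily afterwards. Let $N'$ be the finite MDP for Player~2 obtained from these actions by making each pick certain. It has the same supports as the corresponding part of $M_0$ or $M_1$. By (F2), the objective of the atom holds almost surely in $N'$ under every strategy.

For an $\almost$ atom there are no picks, and we are done. For a $\positive$ atom no reachable cycle of $N'$ contains a pick, so every path has at most $K$ picks for some $K$. Let $p$ be the least positive probability in the game, and fix a strategy of Player~2. Each finite history has probability in the game at least $p^K$ times its probability in $N'$. The inequality extends to all events, so the objective has probability at least $p^K$.

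\smallskip\noindent{\em From an objective to a plan.}
Let a parity automaton $A$ recognize a solution $L$. For each atom fix a pure memoryless optimal strategy of Player~1 in the product with $A$. This leaves a finite MDP $N$ for Player~2. For $\almost$ atoms use no picks.

For a $\positive$ atom let $Z$ be the set of states of $N$ in which the objective has positive value. It contains the initial state. We divide $Z$ into layers. Let $R\subsetneq Z$ be the union of the layers so far, initially empty, and call a reply \emph{free} if it has no outcome in $R$. The next layer $B$ consists of the states of $Z\setminus R$ from which no path of free replies leaves $Z$. It is non-empty: otherwise playing all free replies uniformly would leave $Z$ almost surely, and the states of $Z\setminus R$ would have value~0. Free replies at $B$ stay in $B$. For every other reply at $B$ we pick an outcome in $R$.

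In the resulting MDP on $Z$, picks lead to earlier layers and all other replies stay in their layer. So every path has finitely many picks, and every end component is an end component of $N$ inside $Z$. Its largest priority favors Player~1, since its states would otherwise have value~0. By (F2) the objective holds almost surely under every strategy.

All our choices depend only on the thread and the state of $A$. Adding the subset construction for the live threads gives a regular plan in $\mathcal T$, and $L$ separates it.\qed
\end{proof}

\section{Characterization of Separability}
\label{sec:sep}

In this section we fix a regular plan $P$ with automaton $H$. We first derive an infinite chain of recurrent behaviors from inseparability. We then encode long chains by finite certificates, and show that the certificates rule out every separator.

\subsection{Chains of Patterns}

\head{Graphs.}
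A \emph{graph} $X$ is a finite set of nodes with a partial transition function $x\cdot e$ and a map $h:X\to H$, such that $h(x\cdot e)=h(x)\cdot e$ whenever $x\cdot e$ is defined. In particular $H$ is a graph. A \emph{morphism} $X\to Y$ is a map on nodes that preserves $h$ and sends edges to edges with the same letter. Let $\paths(x)$ be the set of infinite words readable from $x$.

We call $X$ \emph{separable} if for every node $x$ we can write $\paths(x)=W_0\cup W_1$, where $W_j$ is $\omega$-regular and $j$-null at $h(x)$. If $H$ is separable then so is $P$: take $L=\ov{W_0}$ at the initial state.

\head{Patterns.}
A \emph{pattern of side $j$} is a non-empty strongly connected graph with, at each node $x$, a non-empty set of \emph{chosen} pairs $(s,m)$. Here $s\in S_j$ and $m$ is in the menu of $s$ at $h(x)$. Let $U(x)$ be the set of threads in these pairs. We require:
\begin{description}
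\item[(P1)] For every letter $e$, the set of $t$ such that $(e,t)$ lies in a move chosen at $x$ equals $U(x\cdot e)$ if $x\cdot e$ is defined, and is empty otherwise.
\item[(P2)] For every $s\in U(x)$ there is a word $w$ readable from $x$ such that chosen moves lead from $(x,s)$, along $w$, to every thread of $U(x\cdot w)$.
\end{description}

For a graph $X$, let $M_j\times X$ have the states $(x,s)$ with $s\in S_j$ live at $h(x)$. It has the moves of $M_j$, and outcomes whose letter cannot be read in $X$ lead to a sink.

\begin{lemma}\label{lem:subset}
Let $E$ be an end component of $M_j\times X$ other than the sink. There are a pattern $Y$ of side $j$ and a morphism $\pi:Y\to X$ with the following property. If $w$ is the trace of an infinite path of $E$ from $(x,s)$, then $w\in\paths(y)$ for some $y$ with $\pi(y)=x$.
\end{lemma}
\begin{proof}
For a set $V$ of states of $E$, let $V\cdot u$ be the set of states reached from $V$ by paths of $E$ with trace $u$. Choose a state $p$ and a word $w_0$ for which $V_0=\{p\}\cdot w_0$ has maximum cardinality. The nodes of $Y$ are the non-empty sets $V_0\cdot u$, with the transitions of the subset construction. All states in such a set have the same $X$-component, and this defines $\pi$. We choose the moves of $E$, so (P1) holds.

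Let $y=V_0\cdot u$ and $p'\in y$. As $E$ is strongly connected, $p\in\{p'\}\cdot u'$ for some $u'$. Then
\[
V_0\ \subseteq\ \{p'\}\cdot u'w_0\ \subseteq\ y\cdot u'w_0\ =\ \{p\}\cdot w_0uu'w_0 .
\]
By maximality all these sets are equal. This gives (P2) and strong connectivity. Finally, every state of $E$ belongs to some node $y$, and the traces of $E$ from that state are readable from $y$.\qed
\end{proof}

\begin{lemma}\label{lem:descent}
If a graph $X$ is not separable, then for each $j\in\{0,1\}$ there is a non-separable pattern of side $j$ with a morphism to $X$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:subset} to each of the finitely many end components of $M_j\times X$ other than the sink. Suppose that all resulting patterns are separable, and write $\paths(y)=W_0^y\cup W_1^y$ for each of their nodes $y$. Fix $x\in X$, let $K_y=\{u\mid x\cdot u=\pi(y)\}$, and put
\[
V_i=\bigcup_y K_yW_i^y\quad(i=0,1),\qquad Z=\paths(x)\setminus(V_0\cup V_1).
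\]
These are $\omega$-regular subsets of $\paths(x)$.

The set $V_i$ is $i$-null at $h(x)$. Indeed, after any history with trace $u\in K_y$ the MDP $M_i$ is in a state over $h(y)$, where $W_i^y$ has probability~0, and there are countably many such histories.

The set $Z$ is $j$-null at $h(x)$. By (F2), almost every play of $M_j\times X$ that avoids the sink eventually follows a path of an end component. By Lemma~\ref{lem:subset} its trace lies in some $K_y\paths(y)\subseteq V_0\cup V_1$.

So $\paths(x)=(V_j\cup Z)\cup V_{1-j}$ is a decomposition of the required form. Hence $X$ is separable, a contradiction.\qed
\end{proof}

A \emph{chain} is a sequence of patterns of alternating sides with morphisms $Y_1\leftarrow Y_2\leftarrow\cdots$. If $P$ is not separable, then repeated use of Lemma~\ref{lem:descent}, starting from $H$, gives an infinite chain. One cannot replace the chain by a single behavior common to both sides.

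\begin{example}\label{ex:chain}
Each side starts in mode \emph{mixed}, and remembers the parity of the number of letters since the start or the last $\gamma$. In this mode the move \emph{wait} emits $\alpha$ or $\beta$ at random, and independently may switch to mode \emph{stuck}. In mode stuck, waiting keeps the mode and emits $\alpha$ on side~0 and $\beta$ on side~1. In both modes, side $j$ may instead \emph{leave} when the parity is $j$. From that step on it emits $\alpha,\beta,\gamma$ at random, and it restarts after the first $\gamma$.

For $i\ge2$, waiting exactly $i$ steps gives a pattern of side $i\bmod2$. Its nodes count the letters since the last $\gamma$, exactly up to $i$ and modulo~2 afterwards. The pattern for $i+1$ maps to the pattern for $i$, so there is an infinite chain. However, no two patterns of different sides read the same words. If $\gamma$ occurs, the least number of letters between two occurrences is even on side~0 and odd on side~1. If it does not, side~0 reads only $\alpha$ and side~1 only $\beta$.\qed
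\end{example}

\subsection{Ladders}

A long chain attaches many thread sets to a node. A ladder replaces them by a fixed number of integers per node.

\head{Ranks.}
Consider any $\Gamma$-labeled tree and an integer $n\ge1$. Let $T$ be a finite subtree, rooted at any node, in which each node has all $|\Sigma|$ children or none. Let $C\subseteq T$ be a set of \emph{checkpoints} that contains the root and the leaves. The \emph{block} of a non-leaf checkpoint extends from it down to, and including, the next checkpoints.

Give a \emph{rank} $r(v,s,m)\in\{0,\dots,n\}$ to each move $m$ in the menu of each thread $s$ at each $v\in T$. Rank $n$ stands for ``unused''. With the convention $\min\emptyset=n$, put
\begin{gather*}
r(v,s)=\min_m r(v,s,m),\qquad
\inc(v,e,t)=\min\{r(v,s,m)\mid (e,t)\in m\},\\
\inc_j(v,e)=\min_{t\in S_j}\inc(v,e,t).
\end{gather*}
A move is \emph{tight} if $r(v,s,m)=r(v,s)$. A node is \emph{fresh} if all its threads have rank $0$ or $n$, and each side has a thread of rank~$0$. A pair $(v,s)$ \emph{regenerates} at a node $u$ if $u$ is fresh and thread paths of tight moves lead from $(v,s)$ to every rank-$0$ thread of the same side at $u$.

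\head{Ladders.}
The triple $(T,C,r)$ is a \emph{ladder of height $n$} if the following hold for all non-leaf $v\in T$, all letters $e$ and both sides $j$.
\begin{description}
\item[(L1)] $\inc(v,e,t)=\max\{r(ve,t),\inc_j(v,e)\}$ for all $t\in S_j$.
\item[(L2)] $|\inc_0(v,e)-\inc_1(v,e)|\le1$.
\item[(L3)] If $v\in C$ and $r(v,s)<n$, then $(v,s)$ regenerates in the block of $v$.
\end{description}
Informally, by (L1) and (L3) the moves of one side with rank at most $i$ act as a pattern. By (L2) the other side covers its edges with moves of rank at most $i+1$.

The \emph{length} of a ladder is the least number of checkpoints on a branch. For a tree $\tau$, let $\lad(\tau)$ be the supremum of the $n$ such that $\tau$ contains a ladder of height $n$ and length at least $n$ with a fresh root. It is $0$ if there is no such ladder. Extending a tree cannot decrease $\lad$.

\begin{lemma}\label{lem:toladder}
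If there is an infinite chain, then $\lad(P)=\infty$.
\end{lemma}
\begin{proof}
Fix $n\ge1$. Take a long finite part of the chain whose last pattern has side~0. Choose a node of that pattern, and take its images as \emph{base nodes} of the earlier patterns. Group consecutive patterns into pairs, and keep $n$ pairs that agree on the thread sets of their base nodes. After renumbering we have morphisms
\[
X_0\to X_1\to\cdots\to X_{2n-1}
\]
that map base node to base node. The pattern $X_k$ has side $k\bmod2$, thread sets $U_k$ and base node $x_k$. The set $U_k(x_k)=U^{k\bmod2}$ depends only on the side.

\smallskip\noindent{\em Positions.}
Take a node $v_0$ of $P$ with $H$-state $h(x_0)$. We give each node below it a \emph{position}, which is either \emph{dead} or a pair $(i,x)$ with $x\in X_i$. For $k\ge i$ let $x^k$ be the image of $x$ in $X_k$. The position of $v_0$ is $(0,x_0)$, and children of dead nodes are dead.

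Let $v$ have position $(i,x)$ and let $e$ be a letter. Let $i'$ be the least $k\ge i$ for which $x^k\cdot e$ is defined, or $2n$ if there is none. Then $x^k\cdot e$ is defined for all $k\ge i'$. If $i'=2n$, then $ve$ is dead. If $x^{i'}\cdot e=x_{i'}$, we \emph{reset} and give $ve$ the position $(0,x_0)$. Otherwise $ve$ gets the position $(i',x^{i'}\cdot e)$. A reset does not change the images in $X_k$ for $k\ge i'$.

\smallskip\noindent{\em Ranks.}
At dead nodes all ranks are $n$, and the conditions there are trivial. At position $(i,x)$ put
\[
r(v,s,m)=\min\{\lfloor k/2\rfloor\mid k\ge i,\ (s,m)\text{ is chosen at }x^k\}.
\]
Nodes with position $(0,x_0)$ are fresh, and their rank-$0$ threads form $U^0\cup U^1$. By (P1),
\[
\inc(v,e,t)=\min\{\lfloor k/2\rfloor\mid k\ge i',\ t\in U_k(x^k\cdot e)\}.
\]
Thread sets are non-empty, so $\inc_0(v,e)=\lceil i'/2\rceil$ and $\inc_1(v,e)=\lfloor i'/2\rfloor$. This gives (L2).

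Without a reset, $r(ve,t)=\inc(v,e,t)$ and (L1) follows. Consider a reset and $t\in S_j$. If $t\in U^j$, then $r(ve,t)=0$ and $\inc(v,e,t)=\inc_j(v,e)$. If $t\notin U^j$, then $r(ve,t)=\inc(v,e,t)=n$. So (L1) holds here too.

\smallskip\noindent{\em Regeneration.}
We show by induction on $\rho<n$ that every $(v,s)$ of rank $\rho$ regenerates. Let $v$ have position $(i,x)$, let $s\in S_j$, and put $k=2\rho+j$. Then $k\ge i$ and $s\in U_k(x^k)$. Take the word $w$ that (P2) gives for $(x^k,s)$ in $X_k$.

The position of $vw$ lies in some $X_{i''}$ with $i''\le k$. Let $w'$ label a shortest path from it to $x_{i''}$. Then $u=vww'$ has position $(0,x_0)$, and $ww'$ labels a path from $x^k$ to $x_k$ in $X_k$. By (P2) and (P1), moves chosen in $X_k$ lead from $(v,s)$ to every thread of $U^j$ at $u$. All these moves have rank at most $\rho$.

If $\rho=0$ they are tight, and we are done. If $\rho>0$, take one of these thread paths. It ends at rank~$0$, so it has a first thread of rank below $\rho$. The moves before that thread are tight, and that thread regenerates by induction. Hence so does $(v,s)$.

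There are finitely many positions, so regeneration always takes at most $K$ steps for some $K\ge1$. Cut the tree $nK$ steps below $v_0$, and place checkpoints every $K$ steps. This is a ladder of height $n$ and length $n+1$ with a fresh root.\qed
\end{proof}

\begin{lemma}\label{lem:fromladder}
If $\lad(P)=\infty$, then $P$ is not separable.
\end{lemma}
\begin{proof}
Suppose that a parity automaton $A$ recognizes a separator. Let $d$ exceed the number of its priorities.

\smallskip\noindent{\em Folding ladders into a graph.}
Replacing each rank $r$ by $\min(r,d)$ turns a ladder of height $n\ge d$ into one of height $d$. Indeed, this map commutes with minima and maxima, does not increase differences, and preserves tight moves, fresh nodes and their rank-$0$ threads. So $P$ has arbitrarily long ladders of height $d$ with fresh roots.

The \emph{configuration} of a node $v$ consists of its $H$-state and its thread ranks $r(v,\cdot)$. Let $F_k$ be the set of root configurations of ladders in $P$ of height $d$ and length at least $k$. These finite sets decrease with $k$, so they are eventually equal to a set $F$, which contains a fresh configuration.

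Choose $k\ge1$ with $F_k=F_{k+1}=F$. For each configuration in $F$, take the top block of a ladder of length at least $k+1$ with that root configuration. The leaves of the block have configurations in $F_k=F$. Identify each leaf with the root of the block taken for its configuration.

The result is a finite ranked graph $D$ in which (L1) and (L2) hold on every edge. By (L1), thread ranks do not increase along tight moves. Every thread of rank below $d$ in $D$ therefore regenerates: follow tight moves to the root of a block and apply (L3).

\smallskip\noindent{\em Levels.}
For $0\le i<d$, let \emph{level $i$} consist of the threads and moves of side $i\bmod2$ with rank at most $i$. Let $D_i$ consist of the edges $(x,e)$ with $\inc_{i\bmod2}(x,e)\le i$. The following hold.
\begin{enumerate}
\item[(a)] The edge $(x,e)$ is in $D_i$ iff a level-$i$ move at $x$ can emit $e$. In that case, by (L1), the level-$i$ threads at $x\cdot e$ are exactly those to which these moves lead on $e$.
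\item[(b)] $D_i\subseteq D_{i+1}$ for $i<d-1$, by (L2).
\item[(c)] From every level-$i$ thread, level-$i$ moves lead along a single word to all level-$i$ threads of some fresh node.
\end{enumerate}

\noindent{\em Nested components.}
Take a fresh node $x$, a word that leads $H$ to $h(x)$, and the state $q$ of $A$ after this word. Let $B_{d-1}$ be a bottom strongly connected component of $D_{d-1}\times A$ reachable from $(x,q)$. By (a) all its nodes carry threads of level $d-1$, and by (c) it contains a fresh node. From that node reach a bottom component $B_{d-2}$ of $D_{d-2}\times A$, and continue in the same way. By (b),
\[
B_0\subseteq B_1\subseteq\cdots\subseteq B_{d-1}.
\]

The level-$i$ threads and moves over $B_i$ are closed by (a). They are also strongly connected. By (c) each thread reaches all threads of some node of $B_i$, and by (a) these reach all threads of every node of $B_i$.

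Each of these threads, together with its states of $H$ and $A$, is reachable from the root of the plan, since it is live. So some strategy in $M_{i\bmod2}$ reaches it with positive probability and then plays the level-$i$ moves uniformly, using $D$ as memory. With positive probability, the states of $A$ seen infinitely often are exactly those in $B_i$.

Since $A$ recognizes a separator, the largest priority $p_i$ in $B_i$ has the parity of $i$. The inclusions now give $p_0<p_1<\cdots<p_{d-1}$, contrary to the choice of $d$.\qed
\end{proof}

Lemmas~\ref{lem:descent}, \ref{lem:toladder} and~\ref{lem:fromladder} give the characterization.

\begin{theorem}\label{thm:char}
For a regular plan $P$ the following are equivalent: (i)~$P$ is not separable; (ii)~there is an infinite chain of patterns; (iii)~$\lad(P)=\infty$.
\end{theorem}

\section{Deciding Qualitative Refinement}
\label{sec:decide}

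Condition (iii) mentions neither the automaton $H$ nor a separator. This lets us search through all regular plans at once.

\head{Regular cost functions.}
\emph{Cost monadic logic} extends MSO by atoms $|X|\le N$, where $N$ is a single numerical variable and these atoms occur only positively. The value of a formula on a finite tree is the least $N$ that satisfies it, or $\infty$.

A \emph{B-automaton} is a non-deterministic top-down tree automaton with finitely many counters, initially zero. A transition increments, resets or keeps each counter, separately for each child. The cost of a run is the largest counter value on any branch. The value of a tree is the least cost of an accepting run, or $\infty$.

Two functions on trees are \emph{equivalent} if they are bounded on the same sets of trees. We use the following theorem of Colcombet and L\"oding~\cite{CL10}: \emph{from a formula of cost monadic logic over finite trees one can compute an equivalent B-automaton.} Our finite trees have $\Gamma$-labeled nodes with $|\Sigma|$ children and unlabeled leaves. Ladders use only labeled nodes.

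\begin{lemma}\label{lem:cost}
One can compute a formula of cost monadic logic that is equivalent to $\lad$ on finite trees.
\end{lemma}
\begin{proof}
Regard the ranks $r(v,s,m)$ as variables, and add constants $\bot$ and $\top$ for $0$ and $n$. A \emph{constraint at $v$} is an inequality $p\le p'+c$ with \emph{weight} $c\in\{0,1\}$, where $p$ and $p'$ are constants or variables at $v$ or its parent. The number of constraints at a node is at most some fixed $\kappa\ge1$. A set $I$ of constraints is therefore coded by a fixed tuple of sets of nodes.

Conditions (L1) and (L2), tightness, freshness and $r(v,s)=n$ compare minima and maxima of such terms. They are thus positive Boolean combinations of constraints. Condition (L3) says that $r(v,s)=n$, or that there is a fresh $u$ in the block such that each thread $t$ of the same side has $r(u,t)=n$ or is reached by tight moves. This is again positive.

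Hence there is an MSO formula $\psi(T,C,I)$, monotone in $I$ and independent of $n$, with the following property. If $I$ is the set of constraints satisfied by given ranks, then $\psi$ holds iff these ranks define a ladder with a fresh root. By monotonicity, $(T,C)$ carries such a ladder of height $n$ iff $\psi(T,C,I)$ holds for some $I$ that has a solution in $\{0,\dots,n\}$.

For each constraint $p\le p'+c$ in $I$, draw an arc of weight $c$ from $p'$ to $p$. Then $I$ has a solution iff every path from $\bot$ to $\top$ has weight at least $n$. Necessity follows by summing along the path. For sufficiency, give $p$ the smaller of $n$ and its distance from $\bot$.

Let $\varphi(N)$ state that for all $T,C,I$ satisfying $\psi$ there is a set $X$ with $|X|\le N$ such that
\begin{itemize}
\item $X$ contains all checkpoints on some branch of $T$, or
\item $\top$ is reachable from $\bot$ by arcs of weight~0 and arcs of weight~1 that come from constraints at nodes of $X$.
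\end{itemize}
This is a formula of cost monadic logic. If $\varphi(n)$ fails for some $n\ge1$, the offending $T,C,I$ give $\lad\ge n$. If $\varphi(N)$ holds, every ladder with a fresh root has length at most $N$ or height at most $\kappa N$, so $\lad\le\kappa N$.\qed
\end{proof}

\begin{lemma}\label{lem:search}
Given a regular tree language $\mathcal T$ of plans, it is decidable whether $\mathcal T$ contains a regular plan $P$ with $\lad(P)<\infty$.
\end{lemma}
\begin{proof}
Compute a B-automaton $\mathcal B$ equivalent to $\lad$. Delete the states from which no finite tree is accepted. For each remaining state fix a finite tree and an accepting run from that state. Call a run of $\mathcal B$ on an infinite tree \emph{fair} if it starts in an initial state and, on every branch, each counter incremented infinitely often is also reset infinitely often. We claim that the required plan exists iff some tree in $\mathcal T$ has a fair run. The latter is decidable by Rabin's theorem~\cite{Tho97}.

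Suppose that $P\in\mathcal T$ and $\lad(P)<\infty$. Then $\lad$ is bounded on the finite truncations of $P$, so they have accepting runs of uniformly bounded cost. K\"onig's lemma gives a run on $P$ with bounded counters, and this run is fair.

Conversely, suppose that some tree in $\mathcal T$ has a fair run. Every non-empty regular tree language contains a regular tree~\cite{Tho97}, so some regular $P\in\mathcal T$ has a regular fair run. In the finite graph of this run, no reachable cycle increments a counter without resetting it. The counters are therefore bounded.

Cut the run at depth $k$ and attach the fixed trees and runs. This gives finite trees $\tau_k$ that agree with $P$ above depth $k$ and have accepting runs of uniformly bounded cost. So $\lad$ is bounded on the trees $\tau_k$. Every ladder of $P$ lies in some $\tau_k$, and hence $\lad(P)<\infty$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
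Satisfiability of queries over finite turn-based stochastic games is decidable, and a parity automaton for a solution can be computed when one exists. In particular, $\rf_\almost$ and $\rf_\positive$ are decidable.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:plans}, Theorem~\ref{thm:char} and Lemma~\ref{lem:search}. If the query is satisfiable, enumerate parity automata and test each by (F3).\qed
\end{proof}

\begin{remark}
Queries can also express the adversarial and cooperative path quantifiers used in~\cite{CCD14}. For the first, let Player~2 choose the outcomes. For the second, let Player~1 choose both replies and outcomes.
\end{remark}

\section{Complexity for MDPs}
\label{sec:mdp}

When the first system is an MDP, the number of priorities can be bounded directly. A \emph{loop} of an automaton is the set of states visited infinitely often by some run. A Muller condition declares some loops accepting. We use Wagner's theorem~\cite{Wag79}, see also~\cite{CCF21}: \emph{if every inclusion chain of alternately accepting and rejecting loops has at most $k$ members, then the language has a parity automaton with priorities in $\{0,\dots,k\}$.}

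\begin{lemma}\label{lem:index}
Let $G$ be an MDP with $n$ states and $G'$ a game. If $G\not\rf_Q G'$, then this is witnessed by a parity automaton with priorities in $\{0,\dots,2n+1\}$.
\end{lemma}
\begin{proof}
Let $A$ recognize a witness $L$, and fix a pure memoryless optimal strategy in $G\times A$. Consider the reachable bottom components of the resulting Markov chain that have an even largest priority. Declare exactly their projections to $A$ to be accepting loops. This defines a language $L'\subseteq L$ that has the same probability as $L$ under the strategy. So $L'$ is also a witness.

All loops in an inclusion chain share a state $q$. Distinct accepting loops in the chain come from disjoint components, and each component contains one of the $n$ states $(s,q)$. An alternating chain thus has at most $n$ accepting members, and at most $2n+1$ members in total.\qed
\end{proof}

\begin{lemma}\label{lem:fixed}
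Given games $G,G'$ and a number $d$ in unary, one can decide in exponential time whether a parity automaton with priorities in $\{0,\dots,d\}$ witnesses $G\not\rf_Q G'$.
\end{lemma}
\begin{proof}
Such an automaton $A$ unfolds to a regular tree $\Sigma^*\to\{0,\dots,d\}$, and every such regular tree arises in this way. Apply (F3) to $G\times A$. The gadgets inspect only the current priority and the successors under each letter. The resulting game is therefore the acceptance game, on that tree, of an alternating parity tree automaton that does not depend on $A$ and has size polynomial in $|G|$, $|\Sigma|$ and $d$.

Do the same for $G'$, complement by dualization, and intersect. Emptiness of alternating parity tree automata is decidable in exponential time, and a non-empty language contains a regular tree~\cite{MS95,Tho97}.\qed
\end{proof}

\begin{theorem}\label{thm:mdp}
For either quantifier $Q$, deciding $G\rf_Q G'$ for MDPs is EXPTIME-complete. The upper bound also holds when $G$ is an MDP and $G'$ is any game.
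\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:index} and~\ref{lem:fixed}. For the lower bound we reduce from universality of non-deterministic automata on finite ranked trees, which is EXPTIME-complete~\cite{Sei90,TATA}. Take such an automaton in top-down form with one initial state, over an alphabet that has a constant.

The MDP $G$ has one state and one action for each symbol. A symbol $f$ of arity $k\ge1$ emits $(f,i)$, with $i$ uniform in $\{1,\dots,k\}$. A constant emits itself. The MDP $G'$ has the states of the tree automaton. A transition $(q,f,q_1,\dots,q_k)$ is an action at $q$ that emits $(f,i)$ and moves to $q_i$, with $i$ uniform. A transition for a constant emits it and returns to the initial state. Each state has one more action, which emits an error letter. A \emph{round} is a segment of a play up to the next constant.

Suppose that all finite trees are accepted. By (F1) it suffices to match pure strategies of $G$. At the start of each round, such a strategy determines a finite or infinite tree of choices for that round. This tree has a run, by K\"onig's lemma applied to its truncations completed with constants. Following these runs in $G'$ gives the same distribution on traces. Both refinements hold.

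Suppose that a finite tree is rejected, and let $W$ be the finite set of words that describe its branches. In $G$ the objective $W^\omega$ can be enforced surely. In $G'$, a pure strategy that surely produced a word of $W$ in some round would define an accepting run on the tree. So each round fails with probability at least a fixed $\varepsilon>0$, and $W^\omega$ has probability~0. Both refinements fail.\qed
\end{proof}

\section{Composition and Branching Time}
\label{sec:apps}

\subsection{Refinement in All Contexts}

\head{Parallel composition.}
Following~\cite{CCD14}, two MDPs $K$ and $G$ are \emph{composable} if each state of $K$ shares an action with each state of $G$. In $K\parallel G$ a shared action is applied to both components, which then move independently. We let the composition emit the pair of their letters.

Write $G\sqsubseteq_Q G'$ if $K\parallel G\rf_Q K\parallel G'$ for every finite MDP $K$, over any alphabet, that is composable with both. For composable MDPs the assume-guarantee rule
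\[
\frac{G_2\sqsubseteq_Q B\qquad G_1\parallel B\rf_Q G'}{G_1\parallel G_2\rf_Q G'}
\]
is sound by transitivity. No weaker relation between $G_2$ and $B$ makes it sound for all $G_1$ and $G'$, as one sees by taking $G'=G_1\parallel B$.

\begin{theorem}\label{thm:context}
For MDPs, $G\sqsubseteq_Q G'$ is decidable in exponential time.
\end{theorem}
\begin{proof}
Let $K_k$ be the one-state MDP that offers all actions of $G$ and $G'$. On action $a$ it emits $(a,i)$, where the \emph{coin} $i$ is uniform in $\{1,\dots,k\}$. We show that a single $K_R$ with $R$ polynomial is a sufficient context. Theorem~\ref{thm:mdp} then applies.

Let a context $K$ and a parity automaton $A$ witness failure. For large $k$, fix a surjection from the coins onto the support of each distribution of $K$. An automaton that reads traces of $K_k\parallel G$ can then simulate both $K$ and $A$. It enters a rejecting sink if an action is unavailable in $K$. Its product with $K_k\parallel G$ has the same graph as $(K\parallel G)\times A$, except for extra actions that lose at once. The same holds for $G'$. By (F3), the context $K_k$ also witnesses failure.

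The MDP $K_k\parallel G$ has the same number $n$ of states as $G$. By Lemma~\ref{lem:index}, some witness $A'$ has priorities at most $2n+1$. Apply (F3) to the products of $A'$ with $K_k\parallel G$ and $K_k\parallel G'$. In each of the two parity games fix a memoryless strategy for its winner. Together the games have at most $R$ positions over each state $q$ of $A'$, where $R$ is polynomial in $|G|+|G'|$ and independent of $k$.

Hence the outcomes that the two strategies select over $q$ use only coins from a non-empty set $J_q$ of size at most $R$. Modify $A'$ so that in state $q$ it reads coins through a surjection $\{1,\dots,R\}\to J_q$. In the two parity games this only deletes edges that the fixed strategies do not select, and every position keeps a successor. The winners are unchanged, so $K_R$ witnesses failure.\qed
\end{proof}

\subsection{Branching-Time Equivalence}

Consider the logic whose formulas are Boolean combinations of expressions $Q(L;\psi_1,\dots,\psi_k)$. Here $k\ge0$, the $\psi_i$ are formulas, and $L$ is an $\omega$-regular language over $\Sigma\times\{0,1\}^k$. The expression holds at $s$ if $Q(L)$ holds from $s$ when each step also emits the truth values of the $\psi_i$ at the current state. This extends the logic QCTL$^*$ of~\cite{CCD14} by negation and $\omega$-regular path formulas.

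\begin{theorem}\label{thm:logic}
The equivalence that this logic induces on the states of a finite turn-based stochastic game is computable. For MDPs it is computable in exponential time.
\end{theorem}
\begin{proof}
Start with the partition that has one class. Let each step of the game also emit the class of the current state. Keep two states together iff the games started in them refine each other for both quantifiers. This refines the partition, because the first letter reveals the class. Repeat until the partition is stable. There are at most $|S|$ rounds, and Theorems~\ref{thm:main} and~\ref{thm:mdp} decide the tests.

By induction on the rounds, every class is definable by a formula. Indeed, a distinguishing objective over the old classes becomes a formula once their definitions are substituted, and the new classes are Boolean combinations of finitely many such formulas. Conversely, every formula is constant on the final classes, by structural induction: if the $\psi_i$ are, then $L$ translates into an $\omega$-regular objective over letters and classes.\qed
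\end{proof}

\head{Concluding remarks.}
Qualitative $\omega$-regular refinement is decidable for finite turn-based stochastic games, and EXPTIME-complete for MDPs. We have not determined its complexity for general games. Our relations imply refinement for all LTL objectives, but we do not decide the relations obtained by quantifying over LTL objectives alone. Concurrent games are a further open direction.

\begin{thebibliography}{99}

\bibitem{dA97} L. de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem{AHKV98} R. Alur, T. A. Henzinger, O. Kupferman, M. Y. Vardi. Alternating refinement relations. CONCUR 1998.

\bibitem{CKL13} C. Carapelle, A. Kartzow, M. Lohrey. Satisfiability of CTL$^*$ with constraints. CONCUR 2013.

\bibitem{CCF21} A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of games and automata using Muller conditions. ICALP 2021.

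\bibitem{CDFL09} K. Chatterjee, L. de Alfaro, M. Faella, A. Legay. Qualitative logics and equivalences for probabilistic systems. \emph{Logical Methods in Computer Science} 5(2), 2009.

\bibitem{CCD14} K. Chatterjee, M. Chmel\'ik, P. Daca. CEGAR for qualitative analysis of probabilistic systems. CAV 2014. arXiv:1405.0835.

\bibitem{CJH03} K. Chatterjee, M. Jurdzi\'nski, T. A. Henzinger. Simple stochastic parity games. CSL 2003.

\bibitem{CJH04} K. Chatterjee, M. Jurdzi\'nski, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.

\bibitem{CS21} L. Clemente, M. Skrzypczak. Deterministic and game separability for regular languages of infinite trees. ICALP 2021.

\bibitem{CF16} T. Colcombet, N. Fijalkow. The bridge between regular cost functions and omega-regular languages. ICALP 2016.

\bibitem{CFO20} T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. FoSSaCS 2020.

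\bibitem{CL08} T. Colcombet, C. L\"oding. The non-deterministic Mostowski hierarchy and distance-parity automata. ICALP 2008.

\bibitem{CL10} T. Colcombet, C. L\"oding. Regular cost functions over finite trees. LICS 2010.

\bibitem{TATA} H. Comon et al. \emph{Tree Automata Techniques and Applications}. 2007.

\bibitem{CY95} C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. \emph{Journal of the ACM} 42(4), 1995.

\bibitem{CMM13} W. Czerwi\'nski, W. Martens, T. Masopust. Efficient separability of regular languages by subsequences and suffixes. ICALP 2013.

\bibitem{DHR08} L. Doyen, T. A. Henzinger, J.-F. Raskin. Equivalence of labeled Markov chains. \emph{International Journal of Foundations of Computer Science} 19(3), 2008.

\bibitem{DS24} L. Doyen, T. Soullard. Regular games with imperfect information are not that regular. arXiv:2403.20133, 2024.

\bibitem{FKS} N. Fijalkow, S. Kiefer, M. Shirmohammadi. Trace refinement in labelled Markov decision processes. FoSSaCS 2016. arXiv:1510.09102.

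\bibitem{MS95} D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. \emph{Theoretical Computer Science} 141, 1995.

\bibitem{Sei90} H. Seidl. Deciding equivalence of finite tree automata. \emph{SIAM Journal on Computing} 19(3), 1990.

\bibitem{Tho97} W. Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, vol.~3. Springer, 1997.

\bibitem{Wag79} K. Wagner. On $\omega$-regular sets. \emph{Information and Control} 43(2), 1979.

\end{thebibliography}
\end{document}
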